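# A sharp accuracy limit for relativizing separations between quantum generative models and factor graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in quantum machine learning is whether quantum models describe distributions that no classical model of comparable size can approximate. Gao, Zhang and Duan proved such a separation for their quantum generative model (QGM), assuming only that the polynomial hierarchy is infinite. Their error is multiplicative, whereas training controls the Kullback–Leibler (KL) divergence. Here we determine how far the error can be relaxed by relativizing proofs, those that remain valid when every model is given the same oracle. Let $s$ be the model size, including the logarithms of the condition numbers of its matrices. For every $\delta>0$, the separation extends to total variation error $2^{-s^\delta}$ relative to every oracle that makes the hierarchy infinite. Our main result is a matching example. For every $\lambda(s)=s^{o(1)}$, there is an oracle relative to which the hierarchy is infinite, yet every QGM has a polynomial-size classical sampler with total variation and KL error at most $2^{-\lambda(s)}$. The samplers are non-uniform, and the result also covers postselected quantum circuits. It rests on an unconditional theorem on reconstructing a quantum state with low-degree amplitudes when part of its input is hidden.

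---

The QGM of Gao, Zhang and Duan [1] is a graph state deformed by invertible single-qubit matrices. Their Theorem 2 states that some QGMs have no polynomial-size factor graph unless the polynomial hierarchy $\mathsf{PH}$ collapses. The factor graph there must match every probability up to a multiplicative error. A model trained on data is judged by its KL divergence, which tolerates large relative errors on rare events.

Later work has kept this distinction. The separations based on non-collapse in Refs. [2,3] concern multiplicative error or exact sampling. Kurkin, Molteni and Dunjko [4] reach constant or inverse-polynomial total variation error against non-uniform generators, under additional average-case conjectures. One might hope that the QGM needs no such conjecture, since its non-unitary matrices implement postselection, which gives quantum circuits the power of $\mathsf{PP}$ [5].

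In this paper we show that postselection does not remove the need for a new ingredient, and we locate the accuracy at which that need begins.

The closest earlier result is the oracle of Aaronson and Chen [6], which extends Fortnow and Rogers [7]. Relative to it, $\mathsf{PH}$ is infinite and ordinary quantum circuits can be sampled classically to inverse-polynomial error. Their simulator is an algorithm that takes the circuit as input. With postselection, such an algorithm would give $\mathsf{BPP}=\mathsf{PP}$ and collapse the hierarchy. The question of Ref. [1] is different because it asks only whether a small classical model *exists*. We must therefore build a world where these models always exist but cannot be found efficiently.

The idea is to let the oracle list exponentially many candidate samplers for each QGM. The list is computed without looking at a small random part of the oracle's data, and that part keeps $\mathsf{PH}$ infinite. The index of a correct candidate serves as the parameter of the classical model. The difficulty is to prove that a correct candidate is always present, although postselection can amplify exponentially small amplitudes.

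We first fix the models. Given an oracle $O:\{0,1\}^*\to\{0,1\}$, a QGM is a state

$$|Q\rangle=(M_1\otimes\cdots\otimes M_m)\,\Phi_O\,|G\rangle .$$

Here $|G\rangle$ is a graph state, the $M_i$ are invertible $2\times2$ matrices, and $\Phi_O$ is a product of diagonal gates $(-1)^{z_{i_0}O(z_{i_1}\cdots z_{i_l})}$. Its distribution $q$ is obtained by measuring a chosen set of visible qubits. Without $\Phi_O$, this is the model of Ref. [1]. The *size* $s$ is the total number of qubits, edges and oracle-gate wires, plus $\sum_i\lceil\log_2\kappa(M_i)\rceil$, where $\kappa$ is the condition number. Exponentially ill-conditioned matrices are thus allowed.

A factor graph may have hidden variables, non-negative rational tables, and oracle factors enforcing $z_0=O(z_1\cdots z_l)$. Its size is its description length. A *classical sampler* is a Boolean circuit with oracle gates and fair coins. It is a Bayesian network, and hence a factor graph.

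The counting argument of Ref. [1] relativizes, and routine padding extends it as follows.

**Theorem 1.** *Let $O$ be any oracle, possibly empty, for which $\mathsf{PH}^O$ is infinite, and let $\delta>0$. There is a family of QGMs of sizes $s\to\infty$ that no factor graphs of size $\mathrm{poly}(s)$ approximate to total variation distance $2^{-s^\delta}$.*

**Proof of Theorem 1.** All classes are relative to $O$. Suppose that every family has such approximations, and let $L\in\mathsf{C_=P}$. Then $x\in L$ exactly when $g(x)=\sum_y(-1)^{f(x,y)}$ vanishes, for a polynomial-size oracle circuit $f$. Adding one input bit ensures $g\not\equiv0$.

Give each wire of $f$ a qubit. Impose each gate equation $c(z)=0 \pmod 2$ by summing $(-1)^{\mu c(z)}$ over a new qubit $\mu$. This needs only graph edges, single-qubit signs and oracle gates, except for the sign $(-1)^{\mu ab}$ of an AND gate. The identity

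$$4\mu ab=\mu+a+b-(\mu\oplus a)-(\mu\oplus b)-(a\oplus b)+(\mu\oplus a\oplus b)$$

turns that sign into single-qubit phases, using four further XOR wires.

Make $x$ visible, with identity matrices. On a hidden qubit whose value $1$ carries total phase $\omega_i$, put $M_i=\left(\begin{smallmatrix}1&\omega_i\\0&\eta\end{smallmatrix}\right)$. At $\eta=0$ the state has norm at least $2^{-m/2}$ and $q(x)\propto g(x)^2$. Each $q(x)$ is then zero or at least $4^{-m}$. Taking $\eta=2^{-6m}$ makes the matrices invertible and moves the vector by at most $m2^m\eta$. This changes $q$ by at most $4^{-m}/20$ for $m\ge3$.

Add isolated hidden qubits until $s^\delta\ge2m+5$. An approximating factor graph has $p(x)\le0.1\cdot4^{-m}$ on $L$ and $p(x)\ge0.9\cdot4^{-m}$ off $L$. Stockmeyer's theorem [8] estimates the non-negative sums defining $p(x)$ to any constant relative error, using randomness and an $\mathsf{NP}$ oracle. Fixing the randomness as advice gives $\mathsf{C_=P}\subseteq\mathsf{P^{NP}}/\mathrm{poly}$. Toda's theorem [9] now yields

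$$\mathsf{PH}\subseteq\mathsf{P^{\#P}}\subseteq\mathsf{NP^{C_=P}}\subseteq\Sigma_2^p/\mathrm{poly}.$$

By Yap's theorem [10], $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$ collapses the hierarchy. All three theorems relativize. ∎

The same gap survives multiplicative error below $1/2$, so the separation of Ref. [1] also holds for every such oracle. Our main theorem shows that the exponent $s^\delta$ cannot be lowered to $s^{o(1)}$.

**Theorem 2.** *For every function $\lambda(s)=s^{o(1)}$ there is an oracle $O$ with the following properties.*

*(i) $\mathsf{PH}^O$ is infinite.*

*(ii) For every QGM of size $s$ with distribution $q$, some classical sampler of size $O(s^{13})$ has a distribution $p$ with*

$$\|q-p\|_{\rm TV}\le2^{-\lambda(s)},\qquad D(q\|p)\le2^{-\lambda(s)}.$$

*Statement (ii) also holds for circuits of Hadamard, NOT, Toffoli and oracle gates, postselected on an outcome of nonzero probability. Their size counts qubits and gate wires.*

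Take $\lambda(s)=\log^2s$. In the resulting world, both the hypothesis and the conclusion of Theorem 2 of Ref. [1] are true. Nevertheless, the advantage of any QGM over polynomial-size Bayesian networks, in expected log-likelihood on its own samples, is smaller than every inverse polynomial.

The main tool involves no oracle and no assumption. A *state of degree $d$* is a map $\psi$ from assignments of finitely many variables to nonzero complex vectors, each amplitude being a sum of functions of at most $d$ variables. The norm of $\psi$ may vary arbitrarily. Write $\hat\psi=\psi/\|\psi\|$, and let $\Delta(\psi,\psi')=(1-|\langle\hat\psi,\hat\psi'\rangle|^2)^{1/2}$ be the trace distance.

For integers $k,d\ge1$ and $0<\epsilon<1$, set

$$t=10^8k,\qquad N=\text{the least even integer}\ge 2td^2/\epsilon^4,\qquad \nu=\frac1{2N}. \tag{1}$$

Let $X$ be a uniformly random assignment, with alphabet sizes between $2$ and $A$. Let the *hidden set* $R$ contain each variable independently with probability $\nu$. To form a *guess* $Y$, choose $j\in\{1,\dots,t\}$ uniformly. Redraw every variable in $R$ uniformly, redraw each other variable independently with probability $(j/N-\nu)/(1-\nu)$, and copy the rest from $X$. A guess never reads $X$ on $R$.

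**Theorem 3.** *For every state $\psi$ of degree $d$, with probability at least $1-3\cdot2^{-k}$ over $(X,R)$,*

$$\Pr_Y\big[\Delta(\psi(Y),\psi(X))\le\epsilon\big]\ \ge\ \exp\!\big(-O(k^3\log^2(NA))\big),$$

*where the implied constant is absolute.*

The nearest results are the recent bounds on the total influence of rational functions, in Grebennikov's exposition of a proof found by GPT-6 Pro [11], and of polynomial threshold functions [12]. We take from these works the idea of bounding a Frobenius norm by comparing dimensions of polynomial spaces. Their bounds are averages over the input. We need an exponentially small failure probability, because one oracle must serve exponentially many QGMs. We also need the logarithm of the number of guesses to be polylogarithmic in $1/\epsilon$, which is what makes Theorem 2 meet Theorem 1.

The oracle applies Theorem 3 at the sizes $s=2^j$ with nested hidden sets, a layout that follows the relativized Heuristica constructions of Refs. [13,14]. A polynomial-time machine on inputs of length $n$ reaches only $O(\log n)$ levels. A fraction $2^{-n^{o(1)}}$ of the data is hidden from all of those levels, and we show that it still contains hard instances. The full proofs are in the Supplementary Material.

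In summary, non-collapse of the polynomial hierarchy separates QGMs from factor graphs by a relativizing proof at error $2^{-s^\delta}$ for every $\delta>0$, and at no error of the form $2^{-s^{o(1)}}$. We do not claim that QGMs are classically approximable without an oracle. A separation at constant or inverse-polynomial KL divergence requires a different hypothesis or a non-relativizing proof, even with exponentially strong postselection.

---

# Supplementary Material

Sections I and II prove Theorem 3. Section III supplies the hard problem placed in the oracle, and Section IV proves Theorem 2. Divergences use natural logarithms.

## I. Collisions of low-degree states

We show that a low-degree state cannot distinguish all nearby pairs in a dense subset of the cube.

**Lemma 1.** *With the parameters (1), let $\psi$ be a state of degree $d$ on $\{0,1\}^N$. Every set $S$ with $|S|\ge2^{N-k}$ contains distinct points $x,y$ at Hamming distance $|x-y|\le t$ with $\Delta(\psi(x),\psi(y))\le\epsilon$.*

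*Proof.* Suppose that $S$ has no such pair.

**Step 1: a kernel that separates the points of $S$.** Let $\ell=\lceil\epsilon^{-2}\rceil$ and $b=\lceil\sqrt{2N/t}\,\rceil$. The Fejér polynomial $F$ is defined by

$$F(\sin^2\phi)=\Big(\frac{\sin b\phi}{b\sin\phi}\Big)^2.$$

It has degree $b-1$, satisfies $F(0)=1$, and obeys $0\le F(z)\le\min\{1,1/(b^2z)\}$ on $(0,1]$. With the inner product linear in its second argument, put

$$K(x,y)=\langle\hat\psi(x),\hat\psi(y)\rangle^{\ell}\,F(|x-y|/N).$$

Then $K(x,x)=1$, and $|K(x,y)|^2\le1/2$ for distinct $x,y\in S$. The first factor gives this bound when $|x-y|\le t$, and the second gives it otherwise. For fixed $x$, the function $y\mapsto\|\psi(y)\|^\ell K(x,y)$ is a polynomial of degree at most

$$D_0=d\ell+b-1\le4\sqrt{N/t}.$$

**Step 2: dimensions.** In this proof $m$ denotes a degree. Let $H_T(m)$ be the dimension of the space of polynomials of degree at most $m$ restricted to $T$. Define

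$$\rho(m)=\min_{\emptyset\ne T\subseteq S}\frac{H_T(m)}{|T|},\qquad \beta(m)=2^{-N}\sum_{i\le m}\binom Ni .$$

The function $\rho$ is nondecreasing, and

$$\beta(m)\le\rho(m)\le2^k\beta(m). \tag{S1}$$

The upper bound follows by taking $T=S$. The lower bound is known [15] and has a short proof. Some Hamming ball of radius $m$ contains at least $\beta(m)|T|$ points of $T$, and polynomials of degree $m$ interpolate every function on that ball.

We will prove that, for $m\ge D_0$,

$$\rho(m-D_0)\le\rho(m)\,\frac{1+\rho(m)}2. \tag{S2}$$

**Step 3: a projector with nearly constant diagonal.** Let $T$ attain $\rho=\rho(m)$. For $w\in\mathbb R^T$, let $P$ be the orthogonal projector in $\mathbb C^T$ onto the functions $e^{w_y/2}f(y)$ with $\deg f\le m$. We claim that $w$ can make all the entries $P_{yy}$ arbitrarily close to $\rho$. This is the rescaling of Barthe and Forster [16], and we include the argument.

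Let $v_y\in\mathbb R^{H_T(m)}$ list the values at $y$ of a real basis of the restricted polynomials, and set

$$\Lambda(w)=\ln\det\Big(\sum_ye^{w_y}v_yv_y^{\mathsf T}\Big)-\rho\sum_yw_y .$$

Order the points by decreasing $w_y$, and choose a basis $E$ greedily among the $v_y$. By the definition of $\rho$, this basis contains at least $\rho i$ of the first $i$ points. It contains exactly $\rho|T|$ points in all. Summation by parts gives $\sum_{y\in E}w_y\ge\rho\sum_yw_y$.

The Cauchy–Binet formula then gives $\Lambda(w)\ge\ln\big(\det(v_y)_{y\in E}\big)^2$. There are finitely many bases, so $\Lambda$ is bounded below. A smooth function bounded below on Euclidean space has points of arbitrarily small gradient. Since $\partial\Lambda/\partial w_y=P_{yy}-\rho$, the claim follows.

**Step 4: proof of (S2).** Define a matrix $B$ by $B_{xy}=P_{xy}K(x,y)$. Consider

$$g(y)=e^{w_y/2}\|\psi(y)\|^\ell f(y),\qquad \deg f\le m-D_0 .$$

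For each $x$, the function $K(x,\cdot)g(\cdot)$ lies in the range of $P$. Hence $(Bg)(x)=K(x,x)g(x)=g(x)$. So $B$ is the identity on a subspace of dimension $H_T(m-D_0)$, and

$$H_T(m-D_0)\le\sum_{x,y}|B_{xy}|^2\le\frac12\sum_{x,y}|P_{xy}|^2+\frac12\sum_yP_{yy}^2 .$$

The first sum on the right equals $\operatorname{rank}P=\rho|T|$. By Step 3, the second can be made arbitrarily close to $\rho^2|T|$. Dividing by $|T|$ proves (S2).

**Step 5: contradiction.** Let $u=\lceil\sqrt{kN}\,\rceil$. Hoeffding's inequality and (S1) give $\rho(N/2-u)\le2^ke^{-2k}<1/2$. Below this degree, each use of (S2) gains a factor $3/4$. Since $u/D_0\ge2500k$,

$$\beta(N/2-2u)\le\rho(N/2-2u)\le(3/4)^{2500k}.$$

On the other hand, $\beta(N/2-a)\ge\frac1{15}e^{-16a^2/N}$ for even $N$ and integers $0\le a\le N/8$ [17]. Taking $a=2u\le4\sqrt{kN}$ gives $\beta(N/2-2u)\ge\frac1{15}e^{-256k}$. The two bounds are incompatible. ∎

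## II. Proof of Theorem 3

Lemma 1 will show that some perturbation of $X$ preserves the state. To pass to perturbations that redraw a prescribed hidden set, we use a reverse hypercontractive inequality [18]. We need a constant that is logarithmic in the smallest probability, and we obtain it by a sequential coupling in the style of Marton [19].

**Lemma 2.** *Let $(r_i,e_i)$ be independent pairs of bits with laws $\pi_i$. Suppose that $0<\gamma\le\sigma$, $L\ge1$, and*

$$\pi_i(0,1),\ \pi_i(1,1)\ge\sigma,\qquad \pi_i(1,0)\ge\gamma,\qquad 1-\pi_i(0,0)\le\min\{L\sigma,1/2\}.$$

*Put $\Gamma=40L^2\ln(1/\gamma)$. Then for all sets $\mathcal A,\mathcal B$,*

$$\Pr[r\in\mathcal B,\ e\in\mathcal A]\ge\big(\Pr[r\in\mathcal B]\,\Pr[e\in\mathcal A]\big)^{\Gamma}.$$

*Proof.* First consider one pair, with law $\pi$ and means $a=\mathbb Er$ and $b=\mathbb Ee$. Given $a',b'\in[0,1]$, let $\xi=|a'-a|+|b'-b|$. Let $\mathcal D=D(a'\|a)+D(b'\|b)$ be the sum of the Bernoulli divergences. The bound $D(a'\|a)\ge(a'-a)^2/(2\max\{a,a'\})$ gives

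$$\mathcal D\ge\frac{\xi^2}{4(L\sigma+\xi)}.$$

We construct a law $\pi'$ with means $a',b'$ and $D(\pi'\|\pi)\le\Gamma\mathcal D$. Note that $\gamma\le\sigma\le1/4$.

If $\xi\le\sigma$, add $a'-a$ to $\pi(1,1)$, subtract $b'-b$ from $\pi(0,0)$, and add $(b'-b)-(a'-a)$ to $\pi(0,1)$. The result is a probability law with the required means. Bounding KL divergence by $\chi^2$ divergence gives $D(\pi'\|\pi)\le3\xi^2/\sigma\le24L\mathcal D$.

If $\xi>\sigma$, take the product law. Then $\mathcal D\ge\xi/(8L)$, and

$$D(\pi'\|\pi)\le\ln\frac1{\pi(0,0)}+(a'+b')\ln\frac1\gamma\le2L\sigma+(2L\sigma+\xi)\ln\frac1\gamma\le5L\xi\ln\frac1\gamma\le\Gamma\mathcal D .$$

Now assume that both sets are nonempty. Couple the law of $r$ conditioned on $\mathcal B$ with the law of $e$ conditioned on $\mathcal A$, one coordinate at a time. At each step, apply the construction above to the two conditional means given their respective pasts.

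By the chain rule, the divergence of this coupling from $\prod_i\pi_i$ is at most $-\Gamma\ln(\Pr[r\in\mathcal B]\Pr[e\in\mathcal A])$. The coupling is supported on $\mathcal B\times\mathcal A$, so that divergence is at least $-\ln\Pr[r\in\mathcal B,e\in\mathcal A]$. ∎

We now prove Theorem 3. Call two assignments *close* if their states are within trace distance $\epsilon$.

*Proof.* Draw an independent copy $Z$ of $X$, and assign each variable independently and uniformly to one of $N$ groups. For $u\in\{0,1\}^N$, let $X^u$ agree with $Z$ on the groups where $u$ is $1$, and with $X$ elsewhere. The map $u\mapsto\psi(X^u)$ is a state of degree $d$.

Call $u$ *isolated* if no $u'$ with $1\le|u-u'|\le t$ has $X^{u'}$ close to $X^u$. By Lemma 1, fewer than $2^{N-k}$ points are isolated. Exchanging $X$ and $Z$ on any set of groups preserves their joint law and translates the cube. All points are therefore equally likely to be isolated, and $0$ is isolated with probability at most $2^{-k}$.

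By Markov's inequality, for all but a fraction $2\cdot2^{-k}$ of the assignments $X$, the conditional probability that $0$ is isolated is at most $1/2$. Fix such an $X$. By a union bound, some $u$ of weight $j\in\{1,\dots,t\}$ makes $X^u$ close to $X$ with probability at least

$$\alpha=\tfrac12(N+1)^{-t}.$$

The assignment $X^u$ redraws each variable independently with probability $j/N$. This is also the law of a guess $Y$ with this value of $j$, averaged over $R$.

Fix this $j$, and put $r_i=[i\in R]$ and $e_i=[Y_i\ne X_i]$. For a variable with alphabet size $A_i$,

$$\pi_i(1,1)=\nu\Big(1-\frac1{A_i}\Big),\qquad\pi_i(0,1)=\Big(\frac jN-\nu\Big)\Big(1-\frac1{A_i}\Big),\qquad\pi_i(1,0)=\frac\nu{A_i}.$$

Also $1-\pi_i(0,0)\le t/N\le1/2$. So Lemma 2 applies with $\sigma=\nu/2$, $\gamma=\nu/A$ and $L=4t$, giving $\Gamma=O(k^2\log(NA))$.

Given $e$, the guess $Y$ is independent of $r$. Let $\mathcal A$ be the set of $e$ for which $Y$ is close to $X$ with conditional probability at least $\alpha/2$. Then $\Pr[e\in\mathcal A]\ge\alpha/2$. Define

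$$\zeta=(2^{-k}\alpha/2)^\Gamma,\qquad\mathcal B=\{r:\Pr[e\in\mathcal A\mid r]<\zeta\}.$$

We have $\Pr[r\in\mathcal B,e\in\mathcal A]<\zeta$, so Lemma 2 forces $\Pr[r\in\mathcal B]<2^{-k}$.

For $r\notin\mathcal B$, a guess selects this $j$ and is close to $X$ with probability at least

$$\frac{\zeta\alpha}{2t}\ge\exp\!\big(-O(k^3\log^2(NA))\big).$$

The excluded pairs $(X,R)$ have total probability at most $3\cdot2^{-k}$. ∎

## III. Pointer trees and the polynomial hierarchy

Consider a rooted tree whose leaves all have height $0$. Its *variables* are a root bit and, at each internal node $v$, a pointer $a_v$ to one of its children. The root's value is the root bit, and a child $u$ of $v$ has value

$$x_u=[u=a_v]\wedge\neg x_v. \tag{S3}$$

Thus every internal node is the NOR of its children. A leaf value depends only on the root bit and the pointers along its path.

Let $W=2^n$. Call the tree *wide* if nodes of odd height have between $W^{1/2}$ and $W$ children, and internal nodes of even height have between $W^4$ and $W^5$ children. The next lemma uses standard methods: Håstad's switching lemma in Razborov's encoding form [20], and random projections [21].

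**Lemma 3.** *Fix $h\ge0$ and a polynomial $r=r(n)$. Give a wide tree of height $2h+1$ independent uniform variables. Consider a circuit with $h$ layers of AND/OR gates and at most $2^r$ gates, whose inputs are decision trees of depth at most $r$ in the leaf values. It outputs the root bit with probability at most $1/2+o(1)$ as $n\to\infty$, uniformly over trees and circuits.*

*Proof.* Take $n$ large enough that $r<W^{1/2}$. For $h=0$, the leaves are either all zero or contain a single uniformly placed $1$. The success probability is at most $1/2+r/W^{1/2}$.

For $h\ge1$, we remove one layer of the circuit and two levels of the tree. Call a node of height $1$ a *block*. Its *state* is the position of the $1$ among its leaves, or $0$ if there is none. Let $\theta=W^{-3}$. A random restriction $\varrho$ independently leaves each block open with probability $\theta$, and otherwise gives it a uniform nonzero state.

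*Claim.* For a DNF of width at most $r$ in the leaves, except with probability $(8r/W)^r$, its restriction has a decision tree that queries fewer than $r$ block states. This tree is correct for all states of the open blocks, including $0$.

To prove the claim, discard the terms that no block states satisfy. Each remaining term imposes conditions on at most $r$ blocks. Each condition is met by some nonzero state, because a block has more than $r$ leaves.

The canonical decision tree takes the first term not yet falsified and queries its open, unqueried blocks. It accepts if the term is satisfied and otherwise repeats, rejecting when no term remains. Suppose that some path makes at least $r$ queries, and keep its first $r$. Extend $\varrho$ to $\varrho^*$ by giving each of these $r$ blocks a nonzero state that meets the condition of the term for which it was queried.

For each of these blocks, record its position in that term, its answer on the path, and whether it is the last block queried for that term. There are at most $(2r(W+1))^r$ records.

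The record and $\varrho^*$ determine $\varrho$. The first term not falsified by $\varrho^*$ is the first term processed, and the record identifies its queried blocks. Replacing their states by the recorded answers exposes the next term in the same way. Since $\Pr[\varrho]\le(\theta W/(1-\theta))^r\Pr[\varrho^*]$, the bad restrictions have total probability at most $(8r\theta W^2)^r$. This proves the claim.

Now generate the pointers at heights $1$ and $2$ as follows. Draw $\varrho$. A closed block takes its state as its pointer, and an open block takes a fresh uniform pointer. Each node $w$ of height $2$ points to a uniform open child, or to a uniform child if none is open. By symmetry, all these pointers are independent and uniform.

Except with probability $W^{O(h)}e^{-W}$, every $w$ has an open child. In that case no closed block is pointed to, so by (S3) the true block states agree with $\varrho$.

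Each bottom gate, or its negation, is a DNF of width at most $r$. Except with probability $(16r/W)^r$, all bottom gates become decision trees on fewer than $r$ blocks. Once the pointers at heights $1$ and $2$ are fixed, each block state is a function of its parent's value. We obtain a circuit with $h-1$ layers whose inputs are depth-$r$ decision trees in the values at height $2$. The remaining variables are still independent and uniform, so induction applies. ∎

## IV. Proof of Theorem 2

Replacing $\lambda$ by the ceiling of its running maximum, assume that it is positive, integer-valued and nondecreasing. We construct $O$ at random. Property (ii) will hold with probability at least $1/2$, and property (i) with probability $1$.

**Step 1: a finite list of models at each size.** Take a QGM of size at most $s$ and normalize $\|M_i\|=1$. Then $\||Q\rangle\|\ge2^{-s}$ for every oracle. Round each matrix to a fixed dyadic grid, within operator norm $2^{-4s}$. The matrices remain invertible, and the state moves by at most $2s\,2^{-3s}\le2^{-2s}$ in trace distance.

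For a postselected circuit, the unnormalized output vector has norm at least $2^{-s/2}$ whenever it is nonzero. Append a constant coordinate $2^{-3s}$, assigned to an arbitrary outcome. The vector now vanishes for no oracle. When postselection has nonzero probability, the state again changes by at most $2^{-2s}$.

We obtain a list $\mathcal L_s$ of $2^{O(s^2)}$ models, independent of the oracle. Each amplitude of each model is a sum of functions of oracle values, and each of these functions involves strings of total length at most $s$.

**Step 2: the data.** For every $h,n\ge1$ and $y\in\{0,1\}^n$, take a tree $T_{h,y}$ of height $2h+1$. Nodes of odd height have $2^n$ children, and internal nodes of even height have $2^{5n}$ children. Choose all variables $X$ of all trees independently and uniformly. Store each leaf value in the oracle at the string

$$0\,1^h\,0\,1^n\,0\,y\,\langle\text{binary path to the leaf}\rangle .$$

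The language $L_h=\{y:T_{h,y}\text{ has root bit }1\}$ lies in $\mathsf{PH}^O$, since a NOR tree of constant height is evaluated by constantly many quantifiers.

The value stored at a data string of length $l$ depends on at most $l$ variables, each with alphabet size at most $2^l$. Let $J_s$ be the finite set of variables in the trees whose data strings have length at most $s$.

**Step 3: the tables.** Fix a large $j_0$. For each level $j\ge j_0$, put

$$s=2^j,\qquad k=s^3,\qquad d=s,\qquad A=2^s,\qquad\epsilon_j=2^{-\lambda(s)}/s^2,$$

and let $\nu_j$ be given by (1). Then

$$\log(1/\nu_j)=O\big(j+\lambda(2^j)\big). \tag{S4}$$

The success probability guaranteed by Theorem 3 is at least $\tau_j=2^{-O(s^{11})}$.

Let $R_{j_0-1}$ contain all variables. Form $R_j$ by keeping each member of $R_{j-1}$ independently with probability $\nu_j$. On the variables in $R_{j-1}\cap J_s$, draw $\lceil k/\tau_j\rceil$ independent guesses $Y^{(a)}$ with hidden set $R_j\cap J_s$. Extend each guess by the true values on $J_s\setminus R_{j-1}$.

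For each model in $\mathcal L_s$ and each index $a$, consider its distribution when the data come from $Y^{(a)}$ and the lower-level tables are the actual ones. Tabulate a sampler for this distribution that uses a $3s$-bit seed and inverts the cumulative distribution function. Its total variation error is at most $2^s2^{-3s}=2^{-2s}$. Store output bit $i$ of this sampler at the string

$$1\,\langle\text{model},\,a,\,\text{seed},\,i\rangle,$$

padded to length $s^{12}$. The fields fit when $j_0$ is large. A model of size at most $s$ can query only lower levels, so the definition is not circular. All unused oracle strings have value $0$.

By induction on $j$, the tables have the following property.

> **(∗)** The tables up to level $j$ are determined by the coins used for the guesses, the sets $R_i\cap J_{2^j}$ for $i\le j$, and the values of $X$ on $J_{2^j}\setminus R_j$.

**Step 4: every model has a sampler.** Condition on the sets and coins of the levels below $j$, and on $X$ outside $R_{j-1}$. By (∗), the lower tables are fixed. The variables in $R_{j-1}\cap J_s$ remain independent and uniform, and each model in $\mathcal L_s$ is a state of degree $s$ in them.

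By Theorem 3, the probability that no guess gives a state within $\epsilon_j$ of the true one is at most

$$3\cdot2^{-k}+(1-\tau_j)^{k/\tau_j}\le4\cdot2^{-k}.$$

Summing over all models and levels gives $\sum_j2^{O(s^2)-s^3}<1/2$ for large $j_0$.

Suppose that none of these failures occurs. Given a model, use the first level whose $s$ is at least its size. Hard-wire its entry in $\mathcal L_s$ and a successful index $a$, draw a seed, and read at most $s$ output bits from the table. This circuit has size $O(s^{13})$. Its total variation error is at most $\epsilon_j+2\cdot2^{-2s}\le2\epsilon_j$.

With probability $\epsilon_j$, which is a power of two, output a uniform string instead. The resulting distribution $p$ satisfies $\|q-p\|_{\rm TV}\le3\epsilon_j$ and $q/p\le B:=2^s/\epsilon_j$.

Write $D(q\|p)=\sum_xp(x)\,\varphi(q(x)/p(x))$ with $\varphi(z)=z\ln z-z+1$. We have $\varphi(z)\le1-z$ on $[0,1]$ and $\varphi(z)\le(z-1)\ln B$ on $[1,B]$. Hence

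$$D(q\|p)\le3\epsilon_j(1+\ln B)=O(s\epsilon_j).$$

For large $j_0$, both errors are at most $2^{-\lambda(s)}$. Since $\lambda$ is nondecreasing and $s$ is within a constant factor of the model's size, this proves (ii).

**Step 5: the hierarchy is infinite.** Fix $h\ge1$ and a $\Sigma_h^p$ oracle machine. On an input of length $n$, its quantifiers expand into a circuit of the form in Lemma 3, with decision trees that query the oracle. Choose the polynomial $r(n)\ge n$ so that it also bounds the query length.

Let $j=\lceil\log_2r(n)\rceil$, with $n$ large. The machine reads no table above level $j$. Each variable belongs to $R_j$ independently with probability $\pi=\prod_{i=j_0}^{j}\nu_i$. By (S4),

$$\log(1/\pi)=O\big(\log n\,(\log n+\lambda(2r(n)))\big)=n^{o(1)}. \tag{S5}$$

This is where the hypothesis $\lambda(s)=s^{o(1)}$ is essential.

In the trees $T_{h,y}$ with $|y|=n$, call every leaf *live*. Call an internal node live if its pointer variable belongs to $R_j$ and points to a live child. A node of height $g$ is live with probability $\pi^g$, independently of its siblings. By (S5), the following both hold with probability $1-o(1)$:

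- Every internal node of these trees has at least a fraction $\pi^{2h}/2\ge2^{-n/2}$ of its children live. This follows from the Chernoff bound and a union bound over $2^{O(hn)}$ nodes.
- Some tree has a live root and has its root bit in $R_j$. The failure probability is $(1-\pi^{2h+2})^{2^n}$.

Take the first such tree, with index $y$. Let $T'$ consist of the nodes joined to its root by a path of live nodes. This is a wide tree of height $2h+1$.

Condition on all the sets $R_i$, all the guess coins, and the liveness of every node in these trees. This fixes $y$ and $T'$. Given the sets, a liveness pattern is a conjunction of separate constraints on individual pointers. Each pointer in $R_j$ must select a live child if its node is live, and a non-live child otherwise. The variables therefore remain independent. The pointers of $T'$ are uniform over their children in $T'$, and its root bit is uniform.

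Condition also on all variables other than these. The variables of $T'$ lie in $R_j$, so (∗) shows that every table the machine can read is now fixed. Every leaf outside $T'$ is fixed too. Indeed, a non-live child of a node of $T'$ is never pointed to, so it has value $0$, and all pointers in its subtree have been fixed.

On input $y$, the machine is thus a circuit in the leaves of $T'$. By Lemma 3, it outputs $L_h(y)$ with probability at most $1/2+o(1)$.

For large $n$, the machine is therefore correct on all inputs of length $n$ with probability at most $2/3$. The argument holds conditionally on any values of the guess coins, and on any values and set memberships of the variables in trees with shorter indices.

Choose large lengths with $n_{i+1}>r(n_i)$. By (∗), correctness at $n_1,\dots,n_i$ is determined by information on which we may condition at length $n_{i+1}$. The probability of correctness at the first $i$ lengths is at most $(2/3)^i$, so the machine decides $L_h$ with probability $0$.

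There are countably many machines. Almost surely, $L_h\in\mathsf{PH}^O\setminus(\Sigma_h^p)^O$ for every $h$, which proves (i). Together with Step 4, this shows that an oracle with both properties exists. ∎

## References

1. X. Gao, Z.-Y. Zhang and L.-M. Duan, *An efficient quantum algorithm for generative machine learning*, arXiv:1711.02038.
2. X. Gao, E. R. Anschuetz, S.-T. Wang, J. I. Cirac and M. D. Lukin, *Enhancing generative models via quantum correlations*, arXiv:2101.08354.
3. H.-Y. Huang et al., *Generative quantum advantage for classical and quantum problems*, arXiv:2509.09033.
4. A. Kurkin, R. Molteni and V. Dunjko, *Towards understanding quantum advantage in generative modeling*, arXiv:2612.02404.
5. S. Aaronson, *Quantum computing, postselection, and probabilistic polynomial-time*, Proc. R. Soc. A **461**, 3473 (2005).
6. S. Aaronson and L. Chen, *Complexity-theoretic foundations of quantum supremacy experiments*, arXiv:1612.05903.
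7. L. Fortnow and J. Rogers, *Complexity limitations on quantum computation*, J. Comput. Syst. Sci. **59**, 240 (1999).
8. L. Stockmeyer, *The complexity of approximate counting*, STOC (1983).
9. S. Toda, *PP is as hard as the polynomial-time hierarchy*, SIAM J. Comput. **20**, 865 (1991).
10. C. K. Yap, *Some consequences of non-uniform conditions on uniform classes*, Theor. Comput. Sci. **26**, 287 (1983).
11. A. Grebennikov, *Optimal bound for the polynomial Littlewood–Offord problem*, arXiv:2610.08708.
12. OpenAI, *Average sensitivity of polynomial threshold functions*, preprint (2026), github.com/openai/math.
13. R. Impagliazzo, *Relativized separations of worst-case and average-case complexities for NP*, CCC (2011).
14. S. Hirahara and M. Nanashima, *On worst-case learning in relativized Heuristica*, FOCS (2021).
15. Z. Nie and A. Y. Wang, *Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry*, J. Combin. Theory A **134**, 196 (2015).
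16. F. Barthe, Invent. Math. **134**, 335 (1998); J. Forster, J. Comput. Syst. Sci. **65**, 612 (2002).
17. J. Matoušek and J. Vondrák, *The Probabilistic Method*, lecture notes, Proposition 7.3.2.
18. E. Mossel, K. Oleszkiewicz and A. Sen, *On reverse hypercontractivity*, Geom. Funct. Anal. **23**, 1062 (2013).
19. K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Inf. Theory **32**, 445 (1986).
20. J. Håstad, *Almost optimal lower bounds for small depth circuits*, STOC (1986); A. Razborov, in *Feasible Mathematics II* (1995).
21. B. Rossman, R. A. Servedio and L.-Y. Tan, *An average-case depth hierarchy theorem for Boolean circuits*, arXiv:1504.03398.
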